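# When does a Bayesian change-point learner forget? A sharp threshold and a memory that survives resets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dynamic Belief Model (DBM) describes a learner who expects the environment to be redrawn from a prior with probability $1-\alpha$ on every trial. It is commonly understood to discount the past exponentially, which is the basis for approximating it by a leaky-integrating neuron. We ask whether DBM forgets the remote past on *every* sequence of observations. For Dirichlet priors with parameters $a_i\ge 1/2$, we prove that it does if and only if $\alpha(\sum_i a_i-1)\le\min_i a_i$. Below this threshold we find the exact worst-case forgetting rate. Above it, changing a single observation, arbitrarily far in the past, can change the next prediction by a fixed amount. That amount tends to 1 as $\alpha\to1$. Consequently, leaky integrators with continuous readouts, and finite-state machines, can approximate DBM to arbitrary uniform accuracy up to the threshold, but not beyond it. For a uniform prior on three alternatives the threshold is $1/2$, below the values of $\alpha$ fitted to human behavior.

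## Introduction

Sequential effects in human choice are well described by a Bayesian observer who assumes that the world changes without warning [2]. Ryali, Reddy and Yu [1] showed that the predictions of this observer, DBM, agree with those of an exponential filter (EXP) up to $O(\alpha^2)$. They emphasized that their argument applies to arbitrary sequences, and they identified exponential discounting and a persistent prior as the two essential features of DBM.

This raises a more basic question: does DBM itself discount the past on arbitrary sequences? One might expect so, because a change point erases the hidden state. However, the learner does not observe change points. Old data affect where it places one change point, which affects where it places the next. We show that this chain of inferences can carry information indefinitely, and we determine exactly when.

The threshold coincides with the condensation point of Kingman's model of selection and mutation [3], which describes DBM's belief during an unbroken streak. Condensation does not itself imply memory, since Kingman's limit is the same whatever finite history precedes the streak. What we show is that, up to this point, no sequence is forgotten at a slower exponential rate than a streak, and that beyond it, suitably interrupted streaks defeat forgetting altogether.

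Section 1 defines the models. Section 2 proves the threshold and its consequences for approximation. Section 3 evaluates the results for the settings of [1]. Section 4 discusses related work and limitations.

## 1 Learning Models

### 1.1 Dynamic Belief Model (DBM)

**Generative model.** There are $m\ge2$ outcomes, $0,\dots,m-1$. The observation $x_t$ is drawn from a hidden probability vector $\gamma_t$. With probability $\alpha\in(0,1)$, $\gamma_t=\gamma_{t-1}$. Otherwise $\gamma_t$ is drawn afresh from $p_0=\mathrm{Dir}(a_0,\dots,a_{m-1})$, which is also the law of $\gamma_0$.

Label the outcomes so that $a\triangleq a_1>0$ is the smallest parameter, and put $A=\sum_i a_i$ and $b=A-a$. Throughout, we assume $a_i\ge1/2$ for $i\ne1$. This includes the range $a_i\ge1$ used in [1]. Define

$$\alpha_c=\frac{a}{A-1}\ \text{ if } b>1,\qquad \alpha_c=1\ \text{ if } b\le1.\tag{1}$$

**Prediction.** A *word* is a finite sequence of outcomes, and $1^n$ is a streak of $n$ ones. We write $P(w\mid v)$ for the probability that the history $v$ continues with $w$. Every one-step prediction is at least $(1-\alpha)a/A$.

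**Memory.** The greatest possible influence of data more than $n$ trials old is

$$V_n\triangleq\sup_{|w|=n}\ \sup_{v,v',i}\big|P(i\mid vw)-P(i\mid v'w)\big|.\tag{2}$$

This decreases to a limit $V_\infty$. We say that DBM *forgets* if $V_\infty=0$.

### 1.2 Leaky Integrators

An *integrator bank* has finitely many units $\xi^{(j)}_t=\beta_j\xi^{(j)}_{t-1}+f_j(x_t)$, with $0\le\beta_j<1$ and fixed initial values. Its predictions are arbitrary continuous functions of $\xi_t$. EXP and the delta rule are special cases.

### 1.3 Finite-State Machines

A *finite-state machine* starts in one of finitely many states, updates its state deterministically after each observation, and attaches a prediction to each state. Unlike an integrator bank, it can retain a bit forever.

For either kind of learner, the *error* is the supremum, over histories and outcomes, of the absolute difference from DBM's prediction.

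## 2 The Memory of DBM

### 2.1 DBM Prediction as a Sum over Change Points

For a word $w$ with outcome counts $n_i$, let $\gamma(w)=\prod_i\gamma(i)^{n_i}$. With $(c)_n$ the rising factorial and $h=(1-\alpha)/\alpha$, define

$$M(w)=\mathbb E_{p_0}\gamma(w)=\frac{\prod_i(a_i)_{n_i}}{(A)_{|w|}},\qquad Y(w)=\sum_{w=B_1\cdots B_j}\ \prod_{r=1}^j hM(B_r).\tag{3}$$

The sum is over all divisions of $w$ into nonempty blocks, and $Y(\emptyset)=1$. Conditioning on the change points, as in [4, 5], gives for nonempty $v$

$$(1-\alpha)P(v)=\alpha^{|v|}Y(v),\qquad P(w\mid v)=\alpha^{|w|}\,\frac{Y(vw)}{Y(v)}.\tag{4}$$

For streaks, put $K_n=hM(1^n)$, $u_n=Y(1^n)$ and $U_n=u_0+\dots+u_n$. The sequence $K_n\asymp hn^{-b}$ is decreasing, and

$$u_n=\sum_{l=1}^nK_lu_{n-l},\qquad \hat u(s)\triangleq\sum_{n\ge0}u_ns^n=\frac1{1-\hat K(s)},\qquad \hat K(s)\triangleq\sum_{n\ge1}K_ns^n.\tag{5}$$

The total mass $\sigma=\hat K(1)=h\,\mathbb E[\gamma(1)/(1-\gamma(1))]$ equals $ha/(b-1)$ if $b>1$, and is infinite otherwise. Thus $\sigma\ge1$ exactly when $\alpha\le\alpha_c$. Let $\rho\in(0,1]$ solve $\hat K(\rho)=1$ if $\sigma\ge1$, and set $\rho=1$ otherwise. In both cases $\rho$ is the radius of convergence of $\hat u$.

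We also need a moment representation. On $L^2(p_0)$, let $H$ be multiplication by $\gamma(1)$, and let $\Lambda f=\alpha f+(1-\alpha)\mathbb Ef$. Both operators are bounded and positive semidefinite, and $P(1^n)=\langle1,(\Lambda^{1/2}H\Lambda^{1/2})^n1\rangle$. Rescale the spectral measure using (4), and add an atom at zero to match $u_0=1$. This gives a compactly supported measure $\mu$ on $[0,\infty)$ with

$$u_n=\int x^n\,d\mu,\qquad\text{and hence}\qquad \frac{u_{n+1}}{u_n}\to\max\operatorname{supp}\mu=\frac1\rho.\tag{6}$$

Below, sums over $S=BS'$ run over all splittings of $S$ into a prefix and a suffix, either of which may be empty.

### 2.2 Forgetting in Volatile Environments

An old hypothesis survives when a freshly reset learner cannot catch up with it. Catching up is hardest on a streak of the least expected outcome. This suggests comparing every sequence with $1^n$.

**Theorem 1.** *For every $\alpha$ and $n$, $V_n\le\alpha/U_n$. Moreover:*

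1. *If $\alpha<\alpha_c$, then $V_n\le\alpha\rho^n$ and $V_n^{1/n}\to\rho<1$.*
2. *If $\alpha=\alpha_c<1$, then $V_n\to0$ but $V_n^{1/n}\to1$.*
3. *If $\alpha>\alpha_c$, then $V_\infty\le(\alpha-\alpha_c)/(1-\alpha_c)$.*

*Proof.* **Step 1: one block.** We first show that

$$hM(w)\ge K_{|w|}\,\gamma(w)\quad\text{for all nonempty } w \text{ and all }\gamma.\tag{7}$$

Let $g_c(n)=(c)_n/n^n$, with $0^0=1$. For $c\ge1/2$, the ratio $g_c(n+1)/g_c(n)=(n+c)n^n/(n+1)^{n+1}$ is decreasing, because its logarithmic derivative is $1/(n+c)-\log(1+1/n)\le0$. If also $c\ge a$, then

$$\frac{g_a(k+l)}{g_a(k)}\le\frac{g_c(k+l)}{g_c(k)}\le g_c(l).$$

Starting from $k=n_1$ and adding the other counts in turn gives $g_a(n)\le\prod_ig_{a_i}(n_i)$, where $n=|w|$. Since $\gamma(w)\le\prod_i(n_i/n)^{n_i}$, this proves (7).

**Step 2: all divisions.** Fix a word $S$ and a vector $\gamma$ with positive entries. Let $y_j=Y(S')/\gamma(S')$, where $S'$ is the suffix of length $j$. Put $\Sigma_j=y_0+\dots+y_j$ and $\theta_j=\Sigma_{j-1}/\Sigma_j$. Splitting off the first block and using (7) gives $y_j\ge\sum_{l=1}^jK_ly_{j-l}$. Summation by parts yields

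$$\frac1{\theta_j}-1\ \ge\ K_1-\sum_{l=1}^{j-1}(K_l-K_{l+1})\,\theta_{j-1}\cdots\theta_{j-l}.\tag{8}$$

The right side is nonincreasing in each earlier $\theta$, and the ratios $U_{j-1}/U_j$ satisfy (8) with equality. By induction, $\theta_j\le U_{j-1}/U_j$.

Suppose $\hat K(\rho)=1$. If all earlier ratios are at most $\rho$, the right side of (8) is at least $K_1-\sum_{l\ge1}(K_l-K_{l+1})\rho^l=1/\rho-1$. A second induction gives $U_{j-1}/U_j\le\rho$.

**Step 3: coupling.** Given the history $vw$, the hidden states from the end of $v$ onward form a Markov chain. Only its initial law depends on $v$. Suppose the current state is $\gamma$ and the remaining data are $S$, of length $k\ge1$. Conditioning on the first reset, the likelihood of $S$ is $\alpha^k\sum_{S=BS'}\gamma(B)Y(S')$. The conditional probability of an immediate reset is therefore

$$\frac{Y(S)}{\sum_{S=BS'}\gamma(B)Y(S')}=1-\theta_k\ \ge\ 1-\frac{U_{k-1}}{U_k}.$$

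After a reset, the law of the new state does not depend on $\gamma$. This transition thus contracts total variation distance by the factor $U_{k-1}/U_k$. The product over $k=1,\dots,n$ is $1/U_n$. The transition to the predicted trial contributes another factor $\alpha$, so $V_n\le\alpha/U_n$.

All the upper bounds follow, since $U_n\ge\rho^{-n}$ if $\sigma>1$, $U_n\to\infty$ if $\sigma=1$, and $\alpha/U_\infty=\alpha(1-\sigma)=(\alpha-\alpha_c)/(1-\alpha_c)$ if $\sigma<1$.

**Step 4: sharpness.** Compare the histories $1^n$ and $1^N$ as $N\to\infty$. By (4) and (6),

$$V_n\ge\frac{\alpha q_n}{u_n},\qquad q_n\triangleq\frac{u_n}\rho-u_{n+1}=\int x^n\Big(\frac1\rho-x\Big)d\mu .$$

The $q_n$ are moments of a nonnegative measure, so $q_n^{1/n}$ converges. If its limit were below 1, then

$$\hat K(s)=1-\frac{1-s/\rho}{1-s\sum_nq_ns^n}$$

would extend meromorphically to a disc of radius greater than 1. By Pringsheim's theorem, $s=1$ is a singularity of $\hat K$, so it would be a pole. But $K_n\to0$ implies $(1-s)\hat K(s)\to0$ as $s\uparrow1$, a contradiction. Hence $\liminf V_n^{1/n}\ge\rho$. □

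### 2.3 Breakdown of Forgetting

Consider long streaks of rapidly decreasing length, separated by single zeros. Informally, when $\alpha>\alpha_c$ and the lengths are chosen well, DBM explains these streaks in consecutive pairs, with one hidden state for each pair. Changing the oldest zero to a one merges two streaks and shifts every later pair by one place. The following theorem shows that this shift reaches the present.

**Theorem 2.** *Let $\alpha_c<\alpha<1$. There is $\delta>0$ such that, for each $y\in\{0,1\}$ and $\bar y=1-y$, there are arbitrarily long words $W$ with*

$$P(1\mid1^N\,y\,W)-P(1\mid1^N\,\bar y\,W)>\delta\quad\text{for all sufficiently large }N.$$

*Given $\varepsilon\in(0,1)$, one can take $\delta=1-\varepsilon$ for all $\alpha$ sufficiently close to 1.*

*Proof.* We use only the outcomes 0 and 1, and write $z(B)$ for the number of zeros in $B$. Fix $\alpha_*\in(\alpha_c,1)$. In Steps 1–3, implied constants depend only on the prior and $\alpha_*$. They are uniform over words and over $\alpha\in[\alpha_*,1)$.

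**Step 1: two statistics of a word.** We have $b>1$, and $\sigma$ is bounded away from 1, so $U_\infty\asymp1$. Any division of $1^n$ into $j$ blocks has a block of length at least $n/j$. Hence, for $n\ge1$,

$$K_n\le u_n\le\sum_{j\ge1}j\sigma^{j-1}K_{\lceil n/j\rceil}=O(hn^{-b}).\tag{9}$$

For nonempty $S$, define

$$G_l(S)=\sum_{S=BS'}hM(1^l0B)Y(S'),\qquad F(S)=\sum_{l\ge0}G_l(S),\qquad T_r(S)=\sum_{\substack{S=BS'\\ z(B)=r}}Y(S').\tag{10}$$

The two statistics are $F$ and $T\triangleq T_0$. Write $d(S)=T(S)/F(S)$. Classifying divisions by the block containing the first zero gives

$$Y(1^n0S)=\sum_{l=0}^nu_{n-l}\,G_l(S).\tag{11}$$

Summing a geometric series and taking a Dirichlet posterior mean gives

$$\sum_{l\ge0}M(1^l0B)=\mathbb E\Big[\gamma(B)\frac{\gamma(0)}{1-\gamma(1)}\Big]=M(B)\,\frac{a_0+z(B)}{b+z(B)}.\tag{12}$$

In particular, the terms with $B=\emptyset$ contribute $(ha_0/b)Y(S)$ to $F(S)$, and so

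$$F(S)=\sum_{S=BS',\ B\ne\emptyset}\phi_{z(B)}\,hM(B)Y(S'),\qquad\phi_z\triangleq\frac{ha_0}b+\frac{a_0+z}{b+z}\asymp1.\tag{13}$$

Thus $F$ is the sum defining $Y$, reweighted according to the number of zeros in the first block.

Say that $S$ has *width* $\ell\ge1$ if its initial streak of ones has length at most $\ell$, and $T_r(S)\le T(S)\ell^r/r!$ for all $r\ge1$. Every nonempty word has a width, and any larger number is also a width.

**Step 2: prepending a streak swaps the statistics.** Let $S$ have width $\ell$, and let $l\ge2\ell$. A prefix $B$ of $S$ with no zeros has length at most $\ell$, so

$$1-(b+1)\ell/l\ \le\ M(1^l0B)/M(1^l0)\ \le\ 1.$$

If $z(B)=r\ge1$, the same ratio is at most $(a_0+1)_r\,l^{-r}$. All such prefixes together contribute to $G_l(S)$ at most

$$hM(1^l0)\,T(S)\sum_{r\ge1}\frac{(a_0+1)_r}{r!}\Big(\frac\ell l\Big)^r=hM(1^l0)\,T(S)\cdot O(\ell/l).$$

Therefore $G_l(S)=hM(1^l0)T(S)(1+O(\ell/l))$. Split (11) at $l=n/2$ and apply (9). For $n\ge4\ell$,

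$$Y(1^n0S)=O\big(hn^{-b}F(S)\big)+c_nT(S)\big(1+O(\ell/n)\big),\tag{14}$$

where $c_n=\sum_{n/2<l\le n}u_{n-l}\,hM(1^l0)\asymp hn^{-b-1}$.

The same estimate holds for $F(1^n0S)$ with a different coefficient $c_n'\asymp c_n$. Indeed, by (13), terms with $l<n$ acquire the factor $\phi_0$, and terms with $l=n$ acquire $\phi_{1+z(B)}$. The main terms have $z(B)=0$, so $c_n'$ does not depend on $S$.

Next, $T(1^k0S)=\sum_{n=0}^kY(1^n0S)$. By (11), the corresponding infinite sum is $U_\infty F(S)$, and (14) bounds its tail. With $S^+=1^k0S$, $k\ge4\ell$ and $d=d(S)$, we obtain

$$\begin{aligned}
Y(S^+)&=c_k\,T(S)\,\big(1+O(\ell/k+k/d)\big),\\
F(S^+)&=c'_k\,T(S)\,\big(1+O(\ell/k+k/d)\big),\\
T(S^+)&=U_\infty F(S)\,\big(1+O(k^{1-b}+dk^{-b})\big).
\end{aligned}\tag{15}$$

We also need the limit of a very long streak. Fix $S$ and divide (11) by $u_n$. The terms with $l>n/2$ total $O(T(S)/n)$. For $l\le n/2$, the ratio $u_{n-l}/u_n$ is bounded, and by (6) it tends to 1 for each fixed $l$. Dominated convergence gives $Y(1^n0S)/u_n\to F(S)$, so

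$$P_\infty(w\mid S)\triangleq\lim_{N\to\infty}P(w\mid1^N0S)=\alpha^{|w|}\frac{F(Sw)}{F(S)}.\tag{16}$$

**Step 3: the swap can be repeated indefinitely.** Since $b>1$, we can fix $\eta\in(0,1)$ with

$$(b-3\eta)(1-\eta)>(1+\eta)(1+3\eta).\tag{17}$$

This implies $b>1+4\eta$ and $b(1-\eta)>1+2\eta$. Call $S$ *tuned to* an integer $k$ if it has width $k^{1-\eta}$ and $k^{1+\eta}\le d(S)\le k^{1+3\eta}$.

Suppose $S$ and $Sw$ are both tuned to $k\ge k_*$, where $k_*$ is a sufficiently large constant. Let $R$ be either word. All relative errors in (15) are then $O(k^{-\eta})$. We claim that $S^+$ and $S^+w$ are both tuned to some $k^+\ge2k$.

First, $T(R)=d(R)F(R)\le2d(R)T(R^+)$. For $r\ge0$, using $k^{1-\eta}\le d(R)$ and $r+1\le2^r$,

$$T_{r+1}(R^+)=T_r(R)\le2d(R)\,T(R^+)\frac{d(R)^r}{r!}\le T(R^+)\frac{(2d(R))^{r+1}}{(r+1)!}.$$

The initial streak of $R^+$ has length $k$, so $R^+$ has width $2k^{1+3\eta}$.

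Second, (15) gives, for a constant $c>0$,

$$d(R^+)=\frac{U_\infty}{c_k'\,d(R)}\big(1+O(k^{-\eta})\big)\ge c\,k^{b-3\eta}.$$

The two values of $d(R^+)$ differ by a factor of at most $2k^{2\eta}$. Let $d_-$ be the smaller, and put $k^+=\lfloor d_-^{1/(1+\eta)}\rfloor$. By (17), $(k^+)^{1-\eta}\ge2k^{1+3\eta}$, which gives the required width. It also makes $k^+/k$ large, so

$$(k^+)^{1+\eta}\le d(R^+)\le2k^{2\eta}(k^++1)^{1+\eta}\le(k^+)^{1+3\eta}.$$

This proves the claim.

Iterating produces $k_1=k$ and $k_{j+1}\ge2k_j$, with words $S_0=S$ and $S_j=1^{k_j}0S_{j-1}$. Apply (15) to $S_{j-1}w$ and $S_{j-1}$ and take ratios. The coefficients cancel, and the relative errors sum to $O(\sum_jk_j^{-\eta})=O(k^{-\eta})$. By (4) and (16), for both $Q=P$ and $Q=P_\infty$, uniformly in $j\ge1$,

$$Q(w\mid S_j)=\alpha^{|w|}\big(1+O(k^{-\eta})\big)\times\begin{cases}F(Sw)/F(S),&j\text{ even},\\ T(Sw)/T(S),&j\text{ odd}.\end{cases}\tag{18}$$

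We now choose $S$ and $w$ so that one parity is *high*, in the following sense. Whenever $j\ge1$ has that parity, $j'\ge1$ does not, and $Q,Q'\in\{P,P_\infty\}$,

$$Q(1\mid S_j1^i)-Q'(1\mid S_{j'}1^i)>\delta\quad\text{for some }i\ge0.\tag{19}$$

**Step 4: any fixed $\alpha>\alpha_c$.** Take $\alpha_*=\alpha$. By (9), there is an integer $\lambda\ge2$ with $u_{\lambda n}\le u_n/4$ for all $n\ge1$. Let $S=1^n$ and $Sw=1^{\lambda n}$.

For a streak, $F(1^n)=\phi_0u_n$, $T(1^n)=U_n$, and $T_r(1^n)=0$ for $r\ge1$. Both words therefore have width $\lambda n$ and $d\asymp n^b$. For large $n$, both are tuned to $k=\lfloor n^{b/(1+2\eta)}\rfloor$.

The even ratio in (18) is at most $1/4$, and the odd ratio is at least 1. Fix $n$ so large that every odd value in (18) is at least twice every even value. By the chain rule, which holds for $P$ and $P_\infty$, one of the $|w|$ successive predictions is larger by a factor of at least $2^{1/|w|}$. Thus (19) holds, with odd parity high and

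$$\delta=\tfrac12\big(2^{1/|w|}-1\big)(1-\alpha)a/A.$$

**Step 5: $\alpha\to1$.** Keep $\alpha_*$ fixed, and fix an integer $D\ge b$ with $a/(A+D-1)<\varepsilon$. In this step, constants may depend on $D$. Let $h\to0$ and take

$$n=\lfloor h^{-1/(D+1)}\rfloor,\qquad S=1^n0^D,\qquad w=1.$$

Let $E$ be $0^D$ or $0^D1$. In any division of $1^iE$, at most $D$ blocks contain a zero, and each of these has $hM(B)=O(K_{|B|})$. The terms $j\ge2$ of the bound (9), together with $\sigma=O(h)$, show that divisions with more than one block have total weight $O(h^2(i+1)^{-b})$.

The undivided word has weight $hM(1^iE)\asymp h(i+1)^{-b-D}$. Since $hn^D\to0$, it dominates uniformly for $0\le i\le n$. Hence

$$F(1^nE)\sim\phi_D\,hM(1^nE),\qquad T(1^nE)\sim h\sum_{i\ge0}M(1^iE),\qquad d(1^nE)\asymp n^{b+D}.$$

For these words, $T_r/T$ is $O(1)$ if $1\le r<D$, is $O(1/h)=O(n^{D+1})$ if $r=D$, and is zero if $r>D$. Since $D\ge2$, both words have width $n^2$ for small $h$. Since $D\ge b$ and $b(1-\eta)>1+2\eta$, both are then tuned to $k=\lfloor n^{(b+D)/(1+2\eta)}\rfloor\to\infty$. Finally, using (12) for the second limit,

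$$\frac{F(S1)}{F(S)}\sim\frac{a+n}{A+n+D}\to1,\qquad\frac{T(S1)}{T(S)}\to\frac{M(0^{D-1}1)}{M(0^{D-1})}=\frac a{A+D-1}<\varepsilon.$$

By (18), for $\alpha$ close to 1, (19) holds with even parity high, $i=0$ and $\delta=1-\varepsilon$.

**Step 6: one observation changes the parity.** Let $W=S_{j+1}1^i$. As $N\to\infty$,

$$P(1\mid1^N0W)\to P_\infty(1\mid S_{j+1}1^i),\qquad P(1\mid1^N1W)\to P_\infty(1\mid S_j1^i),$$

because $1^N1W=1^{N+1+k_{j+1}}0S_j1^i$. Choose $j$ arbitrarily large, of the parity that gives the desired sign, and take $i$ from (19). □

Together, Theorems 1 and 2 show that **DBM forgets if and only if $\alpha\le\alpha_c$**. When $\alpha_c<1$, the permanent influence $V_\infty$ tends to 0 as $\alpha\downarrow\alpha_c$, and to 1 as $\alpha\uparrow1$.

The effect can have either sign. For $\alpha$ close to 1, replacing one ancient 0 by a 1 can lower the predicted probability of a 1 from above 99% to below 1%. By contrast, in the Fixed Belief Model ($\alpha=1$), changing one of $t$ observations moves a prediction by at most $1/(A+t)$. It is the belief in change points that allows a single observation to matter indefinitely.

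### 2.4 Relationship of DBM to the Simpler Learners

**Corollary 1.** *If $\alpha\le\alpha_c$, both integrator banks and finite-state machines can achieve arbitrarily small error. If $\alpha>\alpha_c$, every learner of either kind has error at least $\delta/2$, with $\delta$ as constructed in Theorem 2.*

*Proof.* Suppose $\alpha\le\alpha_c$. Running DBM on the last $n$ observations, or on all of them if there are fewer, defines a finite-state machine with error at most $V_n\to0$. Now take one integrator with $\xi_0=0$, $f(i)=i+1$ and $\beta=1/(2m+1)$. Histories with different windows of length $n$ give states at least $\beta^{n-1}/2$ apart, so a continuous readout reproduces this machine.

Suppose $\alpha>\alpha_c$. The states of an integrator bank are bounded, and after $vW$ and $v'W$ they differ by $O(\max_j\beta_j^{|W|})$. By uniform continuity, the difference between its two predictions tends to zero as $|W|\to\infty$. Theorem 2 forces an error of at least $\delta/2$.

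A machine with $s$ states is in the same state after $1^k$ and $1^{k+t\,s!}$, for all $k\ge s$ and $t\ge0$. For large $j$, it therefore makes the same prediction after $S_{j+1}1^i$ and $1^{k_{j+1}+t\,s!}0S_j1^i$. As $t\to\infty$, DBM's two predictions tend to $P(1\mid S_{j+1}1^i)$ and $P_\infty(1\mid S_j1^i)$. By (19), these differ by more than $\delta$ for some $i$. □

In particular, if $\alpha_c<1$, the best possible error in either class tends to $1/2$ as $\alpha\to1$, for predicting outcome 1. Always answering $1/2$ achieves the same.

The threshold also limits the expansion in $\alpha$ begun in [1]. Since $\rho\le1/K_1=O(\alpha)$, Theorem 1 gives $V_n=O(\alpha^{n+1})$. The order-$n$ Taylor polynomial of DBM's prediction thus depends only on the last $n$ observations. For $\alpha>\alpha_c$, its error is at least $V_\infty/2$, however many terms are kept.

## 3 Case Study: Two-Choice and Visual Search Tasks

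Values of $\alpha$ fitted to human behavior lie between 0.7 and 0.8 [1]. We evaluate the theorems for the priors used there.

### 3.1 Two Alternatives

For $\mathrm{Beta}(1,1)$ we have $\alpha_c=1$, so DBM always forgets. Here $K_n=h/(n+1)$, and $\rho$ is the positive solution of

$$\rho=1-e^{-\rho/(1-\alpha)}.$$

EXP uses the discount factor $\beta=2\alpha/3$. The resulting time constants, in trials, are very different:

| $\alpha$ | EXP: $1/\log(1/\beta)$ | DBM, worst case: $1/\log(1/\rho)$ |
|---|---|---|
| 0.5 | 0.9 | 4.4 |
| 0.7 | 1.3 | 24 |
| 0.8 | 1.6 | 143 |
| 0.95 | 2.2 | $4.9\times10^8$ |

Among all Dirichlet priors with $a_i\ge1$, this is the only one that forgets for every $\alpha$. For example, $\mathrm{Beta}(2,2)$ has $\alpha_c=2/3$.

### 3.2 Three or More Alternatives

A uniform prior on $m$ outcomes has $\alpha_c=1/(m-1)$. The visual search model of [1] has $m=3$, so it fails to forget throughout the fitted range. The four-outcome model simulated there at $\alpha=0.7$ also fails to forget. Although the first-order approximation has the same form for every $m$, the binary and ternary models lie on opposite sides of the threshold.

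## 4 Discussion

We have determined when DBM forgets on arbitrary data, found its exact exponential rate, and shown that two broad classes of simple learners can reproduce it only when it does forget.

The closest earlier mathematics concerns a constant streak. There, the belief about $\gamma(1)$ follows Kingman's recursion [3], whose limit acquires an atom of mass $(\alpha-\alpha_c)/(1-\alpha_c)$ when $\alpha>\alpha_c$. Dereich and Mörters [6] analyzed this regime through the renewal equation (5), and obtained a sharper form of (9). The value of the threshold for streaks is thus Kingman's. Our contributions are the comparison (8), which controls every sequence, and the repeated swap (15), which produces permanent memory. Inequality (7) is a form of the classical observation in universal coding that constant sequences maximize the regret of the Krichevsky–Trofimov estimator [7]. The link between fading memory and linear filters with nonlinear readouts is due to Boyd and Chua [8].

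Forgetting is also central to the theory of filter stability, from which we borrow the idea of contracting the hidden chain conditioned on the data. The standard results assume a transition density bounded above and below [9, 10]. Chigansky and Liptser [11] weaken the lower bound, retain the upper bound, and prove almost sure stability. None of these hypotheses holds for DBM, whose transition law has an atom at the current state. Kaijser's example of an unstable filter (see [11]) uses noiseless observations of a chain with forbidden transitions. In DBM, every state can reset at every trial, and every prediction is bounded away from zero.

Our results concern the worst case. They are consistent with the small-$\alpha$ theorem of [1] and with the accuracy of EXP in its simulations. The sequences in Theorem 2 are highly atypical and far longer than an experimental block, and at fitted values of $\alpha$ the constant $\delta$ that we obtain may be very small. We have not determined the size of $V_\infty$ there, the precise decay of $V_n$ at $\alpha_c$, or the threshold when several prior parameters are below $1/2$.

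The construction also suggests a behavioral test. In EXP, replacing a past 0 by a 1 never lowers the prediction of a 1, whereas in DBM it can. Searching for short sequences of interrupted streaks with this property may provide stimuli on which the two models predict effects of opposite sign.
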